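# One Halfspace Is Enough: Proper Learning under Massart Noise from Õ(d/ε + ηd/ε²) Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces with Massart noise of rate $\eta$ can be learned to error $\eta+\epsilon$ in polynomial time under any input distribution. Without a margin, however, the published sample bounds are large polynomials in the dimension $d$. We give a polynomial-time learner that outputs a single halfspace and, for $\eta$ bounded away from $1/2$, uses $\tilde O(d/\epsilon+\eta d/\epsilon^2)$ examples. The bound does not depend on a margin or on the bit length of the inputs, and it is optimal up to logarithmic factors when $\eta=O(\epsilon)$. We also show that any classifier can be converted into a halfspace whose error is larger by at most $\epsilon$, using the nearly optimal number $\tilde O(d/\epsilon)$ of examples. Both results come from stable least-squares procedures that let one sample be reweighted many times without fitting its noise.

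## 1 Introduction

Halfspaces are the basic model of binary classification, and the labels from which they are learned are rarely clean. Under Massart noise, each label is flipped independently, with a probability that may depend on the input but never exceeds $\eta<1/2$. Statistically this noise is mild: for $\eta$ bounded away from $1/2$, $\tilde O(d/\epsilon)$ examples suffice for excess error $\epsilon$ (Massart & Nédélec, 2006). Efficient algorithms came much later. Diakonikolas et al. (2019) reached error $\eta+\epsilon$ in polynomial time with a decision list of halfspaces. Chen et al. (2020) did so *properly*, that is, with a single halfspace.

How many examples does an efficient learner need? With margin $\gamma$, it suffices to take $\tilde O(1/(\gamma\epsilon)^2)$ (Diakonikolas & Zarifis, 2024; Chandrasekaran et al., 2024). These works leave open the case without a margin, where one hopes for a bound linear in $d$. The difficulty is that the algorithms work in rounds and reweight the inputs according to what they have learned. Drawing fresh examples in each round multiplies the sample size by the number of rounds. Reusing the examples lets the weights adapt to the noise. For a proper learner the number of rounds even grows with the bit length of the inputs.

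We show that a sample of nearly linear size can be reused through all of these rounds. Our contributions are:

(i) a proper polynomial-time learner that uses $\tilde O(d/\epsilon+\eta d/\epsilon^2)$ examples, for $\eta$ bounded away from $1/2$;

(ii) a conversion of any classifier into a halfspace of nearly the same error from $\tilde O(d/\epsilon)$ examples, with a lower bound that matches up to logarithmic factors; and

(iii) two stable least-squares procedures on which these results rest, and which also make the learner differentially private in the labels.

Section 2 states the problem and the results, and Section 3 discusses earlier work. Proofs are in Appendix A. Appendix B treats finite precision.

## 2 Analysis

### 2.1 Preliminaries

**Definitions.** Let $d\ge2$. We write rational inputs from $\mathbb R^{d-1}$ in homogeneous coordinates, so an input is a vector $x\in\mathbb Z^d$ with positive last coordinate and $\|x\|\le B:=2^b$. Here $\|\cdot\|$ is the Euclidean norm. A halfspace is a function $h_w(x)=\operatorname{sign}(w^\top x)$, with $\operatorname{sign}(0)=1$.

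A distribution on pairs $(x,y)$ is *$\eta$-Massart* if some halfspace $f$ satisfies $\Pr[y\ne f(x)\mid x]\le\eta$ for all $x$. The learner knows $\eta$. We put $\beta:=1-2\eta$ and $\operatorname{err}(h):=\Pr[h(x)\neq y]$.

For a sample of size $n$ and a failure probability $\delta$, set
$$\Lambda:=\lceil 20\log(n/\delta)\rceil .$$
We assume $n\ge16d\Lambda$, which the hypotheses of our theorems imply. From now on $y\in\{\pm1\}^n$ is the vector of sample labels. The constant $C$ and those in $O(\cdot)$ are absolute. Polynomial time means polynomial in $n$, $b$ and the lengths of the rational parameters.

Fix the sample points. A randomized procedure with input $y$ and transcript $T(y)$ is *$(\kappa,\vartheta)$-stable* if
$$\Pr[T(y)\in E]\le e^\kappa\Pr[T(y')\in E]+\vartheta$$
for all events $E$ and all $y,y'$ that differ in one coordinate. This is differential privacy with respect to the labels.

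**Problem statement.** The following theorem removes the bit length from the sample size.

**Theorem 2.1** (Diakonikolas et al., 2021). *From $\operatorname{poly}(d,1/\epsilon)$ examples of an $\eta$-Massart distribution, one can compute in polynomial time a classifier that with high probability has error at most $\eta+\epsilon$.*

We want the sample size to be nearly linear in $d$ and the classifier to be a halfspace.

After a negligible perturbation (Lemma A.1), any $d$ sample points are linearly independent. There is also a vector $w^*$, depending only on $f$ and the points, with $f(x_i)\,w^{*\top}x_i\ge1$ for all $i$.

Rescaling a point does not change its class. For weights $a\in\mathbb R_{\ge0}^n$ with at least $d$ positive entries, let $X_a$ have rows $a_ix_i^\top$, and put
$$M_a:=X_a^\top X_a,\qquad P_a:=X_aM_a^{-1}X_a^\top,\qquad \ell_i(a):=(P_a)_{ii}.$$
The *leverages* $\ell_i(a)$ sum to $d$. We call $a$ *$\tau$-flat* if all of them are at most $\tau$. Since $P_a$ is an orthogonal projection, each row $q$ of $P_a$ then satisfies
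$$\|q\|^2\le\tau,\qquad\|q\|_\infty\le\tau. \tag{1}$$
Every $v$ in the column space of $X_a$ has $v=P_av$. Hence, for all $z\in\mathbb R^n$,
$$\|v\|_\infty\le\tau\|v\|_1,\qquad |\langle z,v\rangle|\le\|P_az\|_\infty\|v\|_1. \tag{2}$$

For fixed weights, the Massart condition gives $\mathbb E\langle y,X_aw^*\rangle\ge\beta\|X_aw^*\|_1$. Weights chosen after looking at the labels can destroy this correlation. Stability prevents that.

**Proposition 2.2** (Preservation of the noise rate). *Let $\kappa\in(0,1]$ and $\tau>0$. Suppose that a $(\kappa,ne^{-\Lambda})$-stable procedure outputs either nothing or a $\tau$-flat vector $a$. Except with probability $2n^4e^{-\Lambda}$, any such output satisfies*
$$\langle y,X_aw^*\rangle\ge\big(\beta-6\kappa\eta-16\tau\Lambda/\kappa\big)\|X_aw^*\|_1 .$$

### 2.2 Main Results

Our main result is the following sample bound.

**Theorem 2.3** (Proper learning). *Let $\epsilon,\delta\in(0,1/2)$ and $\kappa\in(0,\beta]$. There is a $(\kappa,\delta)$-stable polynomial-time algorithm that, given*
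$$n\ge C\,d\Lambda^6\Big(\frac{\eta}{\epsilon^2}+\frac1{\beta^2\kappa\epsilon}\Big)$$
*examples from any $\eta$-Massart distribution, outputs with probability at least $1-\delta$ a vector $w$ with $\operatorname{err}(h_w)\le\eta+\epsilon$. In particular, taking $\kappa=\beta$, it suffices to have*
$$n=\tilde O\Big(\frac{\eta d}{\epsilon^2}+\frac d{(1-2\eta)^3\epsilon}\Big).$$

Suppose that $\eta$ is bounded away from $1/2$. Applying the theorem with accuracy $\epsilon+\eta/100$ gives error $1.01\eta+\epsilon$ from $\tilde O(d/\epsilon)$ examples, and $\Omega(d/\epsilon)$ are necessary even without noise. For constant $\eta$, a dependence on $1/\epsilon^2$ is necessary for efficient statistical query algorithms (Diakonikolas et al., 2023a). If every label is flipped with probability exactly $\eta$, the guarantee is within $\epsilon$ of the Bayes error.

A classifier with error below $\eta$ may be available from another source, such as a larger model. Does replacing it by a halfspace also cost $1/\epsilon^2$ examples? The next theorem shows that it does not.

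**Theorem 2.4** (Distillation). *Let $\epsilon,\delta\in(0,1/2)$, and let $h$ be any fixed classifier. Given $n\ge Cd\Lambda^4/(\beta^3\epsilon)$ examples from an $\eta$-Massart distribution and the values of $h$ on them, a polynomial-time algorithm outputs with probability at least $1-\delta$ a vector $w$ with*
$$\operatorname{err}(h_w)\le\operatorname{err}(h)+\epsilon .$$

The dependence on $d$ and $\epsilon$ is optimal up to logarithmic factors, even if $h$ is known completely.

**Proposition 2.5** (Lower bound). *Let $\epsilon\le1/16$. There is a classifier $h$ with the following property. For every algorithm that outputs a halfspace from $n\le(d-1)/(16\epsilon)$ examples, there is a $0$-Massart distribution with $\operatorname{err}(h)=0$ on which the output has error greater than $\epsilon$ with probability at least $1/8$.*

### 2.3 Stable Least Squares

The learner has two stages. The first labels the sample stably, and the second fits a halfspace that is nearly as accurate as these labels. By (2), both stages need only the least-squares fits $P_ay$, and only in the maximum norm. All algorithms in this section run in polynomial time.

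The first stage labels and deletes one point at a time. It needs weights that stay flat without changing often.

**Proposition 2.6** (Flat weights under deletions). *Start with $m\ge16d$ of the sample points and put $\tau=8d/m$. Under any sequence of $T\le m/2$ deletions, a deterministic online algorithm maintains $\tau$-flat weights that lie in $(0,1]$ on the remaining points and vanish elsewhere. No weight ever increases. The number of remaining points whose weight changes, summed over the deletions, is at most $8\Lambda^2T$.*

We perturb differences of least-squares solutions by Gaussians with covariance proportional to $M_a^{-1}$. While the weight of a point stays fixed, its contribution to the stability parameter telescopes to the growth of its leverage, which is at most $\tau$. This leads to the following labeling.

**Proposition 2.7** (Stable labeling). *For $\kappa\in(0,1]$, a $(\kappa,\Lambda e^{-\Lambda})$-stable algorithm outputs $\hat y\in\{\pm1\}^n$ such that, with probability at least $1-\delta/4$,*
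$$\#\{i:\hat y_i\ne y_i\}\le(1+7\kappa)\eta n+O(d\Lambda^6/\kappa).$$

The second stage is a cutting-plane method, whose weights may change completely from one step to the next. However, it compares each candidate with $\hat y$ only where the two disagree, so it needs $P_ay$ only to accuracy of order $\beta$. At that accuracy, one vector $z$ can stand in for $y$.

**Proposition 2.8** (Reusable model). *Let $\alpha,\kappa\in(0,1]$ and $\tau=\kappa\alpha^2/(216\Lambda^4)$. There is a mechanism that maintains $z\in[-1,1]^n$ for at most $n$ rounds. In each round it receives a list of at most $d+1$ $\tau$-flat weight vectors, computed from the transcript so far. It then updates $z$, stops, or aborts. Its transcript is $(\kappa,e^{-\Lambda})$-stable. For every $y$, with probability at least $1-n^3e^{-\Lambda}$, it stops and every $a$ in the last list satisfies*
$$\|P_a(y-z)\|_\infty\le\alpha .$$

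The cutting-plane method runs on $z$ alone. If it finds no halfspace, Helly's theorem reduces its failure to $d+1$ cuts, and only these are checked against the labels. This is why $b$ does not enter the sample size.

**Proposition 2.9** (Fitting a halfspace). *Let $\kappa\in(0,\beta/24]$. There is an algorithm, $(\kappa,e^{-\Lambda})$-stable for every fixed $\hat y$, with the following guarantee. If $\hat y$ comes from a $(\kappa,\Lambda e^{-\Lambda})$-stable procedure, then with probability at least $1-\delta/4$ it outputs $w$ such that*
$$\#\{i:h_w(x_i)\ne y_i\}\le\#\{i:\hat y_i\ne y_i\}-\frac\beta8\,\#\{i:h_w(x_i)\neq\hat y_i\}+O\Big(\frac{d\Lambda^4}{\beta^2\kappa}\Big).$$

The negative term pays for the sampling error in Theorem 2.4.

## 3 Related Work

Blum et al. (1998) and Cohen (1997) learned halfspaces in polynomial time under uniform label noise. Diakonikolas et al. (2019) handled Massart noise by repeatedly classifying a region with a convex program, and our first stage follows that outline. Chen et al. (2020) introduced both proper learning and distillation in this model, with sample size polynomial in $d$, $b$ and $1/\epsilon$. Our second stage uses their cut, which weights the disagreement region by $1/|w^\top x|$. Diakonikolas et al. (2021; 2023b) used Forster transforms to remove the dependence on $b$ for improper learning. We know of no published polynomial-time learner with sample size nearly linear in $d$ for arbitrary distributions, even under uniform noise. Substantially improving on the error $\eta+\epsilon$ is hard under cryptographic assumptions (Diakonikolas et al., 2022).

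Cohen et al. (2015) showed that repeatedly shrinking rows of high leverage flattens a matrix while changing few rows. Proposition 2.6 makes their procedure dynamic, with a binary schedule in the style of Bentley and Saxe (1980).

That privacy prevents adaptive overfitting is due to Dwork et al. (2015). Our proof of Proposition 2.2 uses the tail recursion of Arratia and Baxendale (2015). The first stage uses the tree mechanism (Dwork et al., 2010; Chan et al., 2011) and Gaussian noise shaped by the design matrix, as in private regression (Brown et al., 2024). The second stage uses iterative query release (Hardt & Rothblum, 2010; Gupta et al., 2012), the exponential mechanism (McSherry & Talwar, 2007) and separate budgets for individual points (Feldman & Zrnic, 2021; Kaplan et al., 2021). Instead of discarding a point whose budget is spent, we move it to a smaller pool. Label privacy was studied by Chaudhuri and Hsu (2011) and Beimel et al. (2016), whose generic learners are not efficient for halfspaces.

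## 4 Conclusion

A halfspace can be learned properly under Massart noise, in polynomial time, from a sample nearly linear in the dimension. For noise bounded away from $1/2$, requiring a halfspace as output adds only $\tilde O(d/\epsilon)$ examples to the cost of any learner. Two questions remain. We have not shown that the product $\eta d/\epsilon^2$ is necessary for efficient algorithms, since the statistical query bound cited above grows only like $\sqrt d$. We also do not know whether the factor $(1-2\eta)^{-3}$ can be reduced.

## Appendix A Proofs

We use three standard facts (Dwork & Roth, 2014). Stability is preserved by post-processing. Under adaptive composition both of its parameters add. Finally, a procedure is $(\kappa,\vartheta)$-stable if, for all neighbors $y,y'$, the log-likelihood ratio of $T(y)$ to $T(y')$ exceeds $\kappa$ with probability at most $\vartheta$ under $y$.

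Until the proofs of the two theorems, we condition on the sample points.

**Lemma A.1** (Perturbation). *Let $r_0=\beta/(64B)$. There are a number $R=2^{\operatorname{poly}(d,b)}$, a set $W\subset\mathbb Q^d$, and points $\tilde x_i$ computable in polynomial time without the labels, such that the following hold with $R':=dR+1$.*

*(a) $\|\tilde x_i\|\le2B$, and any $d$ of the $\tilde x_i$ are linearly independent.*

*(b) Some $w^*\in[-R,R]^d$, depending only on $f$ and the points, has $f(x_i)\,w^{*\top}\tilde x_i\ge1$ for all $i$.*

*(c) For $w\in W$, each $w^\top\tilde x_i$ is nonzero and has the sign of $w^\top x_i$. Every vector of norm at most $R'$ can be rounded to a point of $W$ within distance $r_0$.*

*Proof.* Adding a small positive multiple of $e_d$ to the weight vector of $f$ makes all its inequalities on the sample strict. So the system $f(x_i)w^\top x_i\ge2$, $i\le n$, is feasible. By Cramer's rule it has a solution $w^*$ with entries bounded by a known $R=2^{\operatorname{poly}(d,b)}$.

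Let $\mu=r_0/d$, and let $W$ consist of the points of $\mu(\mathbb Z^d+e_d/(2B))$ of norm at most $R'+1$. The rounding claim is immediate. The last coordinate of $x_i$ lies in $[1,B]$, so $|w^\top x_i|\ge\mu/(2B)$ for $w\in W$.

Put $\tilde x_i=x_i+\varsigma(1,i,\dots,i^{d-1})$. The determinant of any $d$ of these points is a polynomial in $\varsigma$ whose integer coefficients have polynomial length. Its leading coefficient is a nonzero Vandermonde determinant. Hence it has no root in some known interval $(0,2^{-\operatorname{poly}(n,b)})$. Choose $\varsigma$ in this interval so that also $\|\tilde x_i-x_i\|\le\mu/(4B(R'+1))$. All three claims follow. ∎

We write $x_i$ for $\tilde x_i$ below, and keep $f(x_i)$ for the true class of the original point. By (c), a vector in $W$ classifies the original and perturbed samples identically.

### Proof of Proposition 2.2

We may assume $\tau\ge1/n$, since otherwise no vector is $\tau$-flat. The indicators $N_i=\mathbf 1\{y_i\ne f(x_i)\}$ are independent and have means at most $\eta$. Let $u_i=|(X_aw^*)_i|/\|X_aw^*\|_1$, and let $u=0$ if there is no output. Then $\sum_iu_i\le1$, and $u_i\le\tau$ by (2). With $Z=\sum_iu_iN_i$ we have
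$$\langle y,X_aw^*\rangle=(1-2Z)\|X_aw^*\|_1 .$$

Put $\eta'=e^\kappa\eta$ and $\vartheta=ne^{-\Lambda}$. For $s>0$ let
$$F_i=u_i\,\mathbf 1\Big\{u_i+\sum_{j\ne i}u_jN_j\ge s\Big\}.$$
Given $N_{-i}:=(N_j)_{j\ne i}$, this is a $[0,1]$-valued function of the transcript. Stability therefore gives
$$\mathbb E[F_i\mid N_i=1,N_{-i}]\le e^\kappa\,\mathbb E[F_i\mid N_{-i}]+\vartheta,$$
and so $\mathbb E[N_iF_i]\le\eta'\,\mathbb EF_i+\vartheta$. Moreover $\sum_iN_iF_i=Z\mathbf 1\{Z\ge s\}$ and $\sum_iF_i\le\mathbf 1\{Z\ge s-\tau\}$. Summing over $i$ yields
$$s\Pr[Z\ge s]\le\eta'\Pr[Z\ge s-\tau]+n\vartheta .$$

Let $s_k=\eta'+k\tau$. If $s_k>1$, then $\Pr[Z\ge s_k]=0$. Otherwise $k\le n$, and iterating the last inequality gives
$$\Pr[Z\ge s_k]\le\prod_{j=1}^k\Big(1-\frac{j\tau}{s_j}\Big)+\frac{kn\vartheta}\tau\le\exp\Big(-\frac{k^2\tau}{2s_k}\Big)+n^4e^{-\Lambda}.$$
Take the least $k$ with $k\tau\ge2\sqrt{\eta'\tau\Lambda}+4\tau\Lambda$. Then $(k\tau)^2\ge2\tau\Lambda s_k$, so the first term is at most $e^{-\Lambda}$. Finally, $e^\kappa\le1+2\kappa$ and $2\sqrt{\eta'\tau\Lambda}\le\kappa\eta+3\tau\Lambda/\kappa$ give
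$$s_k\le\eta'+2\sqrt{\eta'\tau\Lambda}+5\tau\Lambda\le(1+3\kappa)\eta+8\tau\Lambda/\kappa.\qquad∎$$

### Proof of Proposition 2.6

Let $\omega=1/(16\Lambda)$. The procedure $\mathrm{Flatten}(c)$ repeats the following step for as long as it applies: take the first $i$ with $\ell_i>c$ and multiply $a_i$ by $1-\omega$. A point is *touched* by a call if its weight changes during that call. Define
$$E(s):=\sum_i(\ell_i-s)_+=d-\sum_i\min(\ell_i,s).$$
We need the following lemma.

**Lemma A.2.** *Let $c\in(0,1)$, and suppose that at least $3d/c$ weights are positive. Then $\mathrm{Flatten}(c)$ terminates with $c$-flat weights and touches at most $2d/c$ points. For $0\le s<(1-2\omega)c$, it does not increase $E(s)$, and it touches at most $E(s)/((1-2\omega)c-s)$ points, where $E(s)$ is measured before the call.*

*Proof.* Each step decreases $M_a$ in the semidefinite order. So the leverage of the chosen point shrinks by a factor no smaller than $(1-\omega)^2\ge1-2\omega$, and no other leverage decreases. At all times, therefore, every touched point has leverage at least $(1-2\omega)c\ge c/2$. There are at most $2d/c$ such points.

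It follows that no term $\min(\ell_i,s)$ is smaller after the call than before it, so $E(s)$ does not increase. Each touched point contributes at least $(1-2\omega)c-s$ to the final value of $E(s)$. This gives the second count.

For termination, let $a_{\min}$ be the smallest positive weight before the call. At least $d$ points of positive weight remain untouched. Hence $M_a\succeq a_{\min}^2\lambda_0I$ throughout, where $\lambda_0=2^{-\operatorname{poly}(n,b)}$ bounds from below the least eigenvalue of $\sum_{i\in S}x_ix_i^\top$ over all sets $S$ of size $d$. A touched point has leverage at least $c/2$, so
$$a_i^2\ge a_{\min}^2\,c\lambda_0/(8B^2). \tag{3}$$
This bounds the number of steps. ∎

Let $c_k=(1-4k\omega)\tau$ for $0\le k\le\Lambda$. These thresholds lie in $[3\tau/4,\tau]$, and
$$(1-2\omega)c_k-c_{k+1}\ge2\omega\tau. \tag{4}$$
Let $\nu(t)$ be the exponent of the largest power of two dividing $t$.

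The algorithm starts with unit weights on the $m$ points and calls $\mathrm{Flatten}(c_\Lambda)$. At the $t$-th deletion, it sets the deleted weight to zero and calls $\mathrm{Flatten}(c_{\nu(t)})$. At least $m/2=4d/\tau\ge3d/c_k$ weights stay positive, so Lemma A.2 always applies. The weights are $\tau$-flat after each call.

A deletion does not decrease any remaining leverage, and it increases their sum by at most $\tau$. So it increases each $E(s)$ by at most $\tau$.

Fix $t$ and let $k=\nu(t)$. The call at time $t-2^k$ used a threshold at most $c_{k+1}$, and thus left $E(c_{k+1})=0$. The calls strictly between times $t-2^k$ and $t$ used thresholds larger than $c_k$. By (4) and the lemma, they did not increase $E(c_{k+1})$. Hence $E(c_{k+1})\le2^k\tau$ just before the call at time $t$.

That call therefore touches at most $2^k\tau/(2\omega\tau)=8\Lambda2^k$ points. Since $\sum_{t\le T}2^{\nu(t)}\le\Lambda T$, the total is at most $8\Lambda^2T$. ∎

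### Proof of Proposition 2.7

**The algorithm.** We run phases while the number $m$ of points without a label $\hat y_i$ is at least $16d$. The points left at the end receive the label $1$.

A phase starts the algorithm of Proposition 2.6 on these $m$ points, with
$$\tau=8d/m,\qquad K=32\Lambda^2,\qquad\sigma^2=2000\Lambda^6\tau/\kappa^2,\qquad\theta_0=\hat\theta_0=0 .$$
For $r=1,\dots,\lceil m/4\rceil$ it does the following.

1. While some remaining point has had its weight changed by more than $K$ deletions in this phase, delete that point without labeling it. It returns in the next phase.
2. Let $a_r,X_r,M_r,P_r$ denote the current weights and matrices. Put $\theta_r=M_r^{-1}X_r^\top y$ and $r'=r-2^{\nu(r)}$. Draw $\zeta_r\sim\mathcal N(0,\sigma^2M_r^{-1})$ and set
$$\hat\theta_r=\hat\theta_{r'}+(\theta_r-\theta_{r'}+\zeta_r).$$
3. Let $v_r$ maximize $\langle X_r\hat\theta_r,v\rangle$ over vectors $v$ in the column space of $X_r$ with $\|v\|_1=1$.
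4. Draw $i$ with probability $|v_{r,i}|$, set $\hat y_i=\operatorname{sign}(v_{r,i})$, and delete $i$.

The transcript consists of the noisy increments in step 2 and the indices drawn in step 4. It determines all the weights and $\hat y$.

The first $\lfloor m/2\rfloor$ deletions cause at most $4\Lambda^2m$ weight changes, so at most $m/8$ of these deletions occur in step 1. Since $\lceil m/4\rceil+m/8\le\lfloor m/2\rfloor$, the phase ends within the range covered by Proposition 2.6. Each phase labels at least a quarter of its points, so there are at most $\Lambda$ phases. Their sizes are deterministic.

**Stability.** Fix a phase, a point $i$ and a transcript. Write $\ell_r$ for the leverage of $i$ in round $r$. Flipping $y_i$ shifts the mean of the $r$-th increment by $\pm2\Delta_r$, where
$$\Delta_r=a_{r,i}M_r^{-1}x_i-a_{r',i}M_{r'}^{-1}x_i .$$
If $r'=0$, the second term is absent and $\Delta_r^\top M_r\Delta_r=\ell_r\le\tau$. Otherwise $M_r\preceq M_{r'}$ gives
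$$\Delta_r^\top M_r\Delta_r\le\ell_r-2a_{r,i}a_{r',i}\,x_i^\top M_{r'}^{-1}x_i+\ell_{r'} .$$
The right side is always at most $2\tau$. It equals $\ell_r-\ell_{r'}$ when $a_{r,i}=a_{r',i}$.

By step 1, the rounds split into at most $K+2$ runs on which $a_{r,i}$ is constant. Within a run, $\ell_r$ is nondecreasing. For each $k$, the intervals $(r',r]$ with $\nu(r)=k$ are disjoint. Those with both endpoints in the same run contribute at most $\tau$ per run. There are at most $K+2$ others, and each contributes at most $2\tau$. Summing over $k$,
$$\sum_r\Delta_r^\top M_r\Delta_r\le3(K+2)\Lambda\tau\le102\Lambda^3\tau .$$

The log-likelihood ratio of the phase is $\sum_r(\langle\mu_r,G_r\rangle+\|\mu_r\|^2/2)$. Here the $G_r$ are conditionally standard Gaussian, and the vectors $\mu_r=\pm2M_r^{1/2}\Delta_r/\sigma$ are determined by the past. On every transcript,
$$\sum_r\|\mu_r\|^2\le408\Lambda^3\tau/\sigma^2\le\rho:=\kappa^2/(4\Lambda^3).$$
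The martingale part is thus sub-Gaussian with variance proxy $\rho$. Except with probability $e^{-\Lambda}$, the ratio is at most $\rho/2+\sqrt{2\rho\Lambda}\le\kappa/\Lambda$. Composing the phases proves $(\kappa,\Lambda e^{-\Lambda})$-stability.

**Accuracy.** The difference $\hat\theta_r-\theta_r$ is a sum of at most $\Lambda$ vectors $\zeta_s$ with $s\le r$. Given the past, $a_{s,i}x_i^\top\zeta_s$ is a centered Gaussian of variance at most $\sigma^2\tau$. There are at most $n$ rounds in total. So, except with probability $2n^2e^{-\Lambda}$, all these variables are bounded in absolute value by $\sigma\sqrt{2\tau\Lambda}$. Since $a_{r,i}\le a_{s,i}$, this implies
$$\|X_r\hat\theta_r-P_ry\|_\infty\le\chi:=\Lambda\sigma\sqrt{2\tau\Lambda}=O(\Lambda^5\tau/\kappa). \tag{5}$$

Let $v_r^*=X_rw^*/\|X_rw^*\|_1$, which is feasible in step 3. Every feasible $v$ has $\langle P_ry,v\rangle=\langle y,v\rangle$. So (5) and the optimality of $v_r$ give
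$$\langle y,v_r\rangle\ge\langle y,v_r^*\rangle-2\chi .$$
Given $y$ and the past, step 4 produces $\hat y_i\neq y_i$ with probability $p_r=(1-\langle y,v_r\rangle)/2$. Apply Proposition 2.2 to the weights of each round. Except with a further probability $2n^5e^{-\Lambda}$, every round has
$$p_r\le(1+3\kappa)\eta+8\tau\Lambda/\kappa+\chi .$$
In each phase $m\tau=8d$. Summing over all rounds and phases therefore gives
$$\sum p_r\le(1+3\kappa)\eta n+O(d\Lambda^6/\kappa).$$

Let $J$ count the mistakes made in step 4. The usual exponential supermartingale gives $\mathbb E\exp(\kappa J-(e^\kappa-1)\sum p_r)\le1$. Hence $J\le(1+\kappa)\sum p_r+\Lambda/\kappa$ except with probability $e^{-\Lambda}$. Adding the last $16d$ points and using $(1+\kappa)(1+3\kappa)\le1+7\kappa$ proves the bound. The failure probabilities sum to at most $\delta/4$, because $e^{-\Lambda}\le\delta n^{-20}$. ∎

### Proof of Proposition 2.8

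**The mechanism.** Put $\gamma=\alpha/(3\Lambda)$ and $\lambda=\Lambda/\gamma$, so that $\tau=\kappa\gamma^2/(24\Lambda^2)$. Start with $z=0$. Each point has a *tier* in $\{1,\dots,\Lambda\}$, initially $1$, and a counter, initially $0$.

A *query* $q$ is obtained by taking a row of $P_a$ for some $a$ in the current list, setting to zero its entries outside one tier, and choosing a sign. There are fewer than $n^2$ queries, and each satisfies (1). A query has score $\langle q,y-z\rangle$. One further option, *stop*, has score $2\gamma$.

The mechanism selects an option with probability proportional to $\exp(\lambda\cdot\text{score})$. If it selects a query $q$, it does the following.

1. Replace $z$ by $z+(\gamma/\tau)q$ and clip the entries to $[-1,1]$.
2. Add $q_i^2$ to the counter of each point $i$.
3. Move each point whose counter is at least $8\tau^2/\gamma^2$ to the next tier, and reset its counter.

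It aborts if a point leaves tier $\Lambda$, or if it has not stopped after $n$ rounds. The transcript is the sequence of selections.

**Stability.** Let $y,y'$ differ at $i$. Let $q_t$ be the selection in round $t$, with $q_t=0$ for stop and for rounds after the end. On every transcript,
$$\sum_tq_{t,i}^2\le\Lambda(8\tau^2/\gamma^2+\tau^2)\le9\Lambda\tau^2/\gamma^2 .$$
Put $Y_t=\lambda(y_i'-y_i)q_{t,i}$, and let $\mathbb E_t$ denote expectation under $y$ given the past. The log-likelihood ratio is
$$L=\sum_tL_t,\qquad L_t=-Y_t+\log\mathbb E_te^{Y_t}.$$
Let $p=4\Lambda/\kappa=\gamma/(6\lambda\tau)\ge1$ and $V_t=pY_t$. Then $|V_t|\le\gamma/3\le1/4$ and $\sum_tV_t^2\le\Lambda$.

For $|v|\le1/4$ we have $e^v\le1+v+v^2$ and $e^{-v-3v^2}\le1-v-v^2$. With $m_t=\mathbb E_t(V_t+V_t^2)$, Jensen's inequality gives
$$\mathbb E_te^{pL_t-3V_t^2}\le\mathbb E_te^{V_t}\cdot\mathbb E_te^{-V_t-3V_t^2}\le(1+m_t)(1-m_t)\le1 .$$
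Hence $\mathbb Ee^{pL}\le e^{3\Lambda}$, and $\Pr[L>\kappa]\le e^{3\Lambda-p\kappa}=e^{-\Lambda}$.

**Accuracy.** In each round, the selected score falls more than $\gamma$ below the maximum with probability at most $n^2e^{-\lambda\gamma}=n^2e^{-\Lambda}$. Suppose that this never happens.

Every selected query then has $\langle q,y-z\rangle\ge\gamma$. Clipping cannot move an entry away from $y_i$, so the update decreases $\|y-z\|^2$ by at least
$$2\gamma^2/\tau-\gamma^2\|q\|^2/\tau^2\ge\gamma^2/\tau>1 .$$
Initially $\|y-z\|^2=n$, so there are fewer than $n$ updates.

Let $n_k$ be the number of points that ever reach tier $k$. Consider the sum of $(y_i-z_i)^2$ over the points currently in tier $k$. An arriving point adds at most $4$ to it, and a departure cannot increase it. Each update in this tier decreases it by at least $\gamma^2/\tau$, and updates in other tiers do not change these entries of $z$.

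So tier $k$ has at most $4n_k\tau/\gamma^2$ updates. Together they add at most $4n_k\tau^2/\gamma^2$ to the counters. It follows that $n_{k+1}\le n_k/2$. Since $n2^{-\Lambda}<1$, no point leaves tier $\Lambda$, and the mechanism stops without aborting.

When it stops, every query has score at most $3\gamma$. Each row of $P_a$ is the sum of its restrictions to the $\Lambda$ tiers, so $\|P_a(y-z)\|_\infty\le3\Lambda\gamma=\alpha$. ∎

### Proof of Proposition 2.9

Put $\alpha=\beta/8$, and take $\tau$ from Proposition 2.8.

**Testing a candidate.** Given the model $z$ and a vector $w\in W$, let
$$s_i=h_w(x_i),\qquad D=\{i:s_i\ne\hat y_i\}.$$
If $|D|<3d/\tau$, we say that $w$ *passes*. Otherwise, start from the weights $\mathbf 1\{i\in D\}/|w^\top x_i|$ and apply $\mathrm{Flatten}(\tau)$ to obtain $a$. Put
$$g=X_a^\top(z-2\alpha s).$$
Then $w$ passes if $g^\top w>0$. If it fails, we record the following inequality in the unknown $u\in\mathbb R^d$:
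$$g^\top u\ge\alpha\|a\|_1. \tag{6}$$
The test uses $z$ and $\hat y$ but not $y$.

**Lemma A.3.** *For any $z\in[-1,1]^n$, one can find in polynomial time either a passing $w\in W$, or at most $d+1$ failed tests whose inequalities (6) have no common solution in $[-R,R]^d$.*

*Proof.* We use the central-cut ellipsoid method (Grötschel et al., 1988, Section 3.2). It queries points $\bar w$ and receives nonzero vectors $g$. After a number of steps polynomial in $d$ and $\log(R'/r_0)$, the set
$$\{u:\|u\|\le R',\ g^\top u\ge g^\top\bar w\text{ for every pair }(\bar w,g)\}$$
contains no ball of radius $r_0$.

If $\|\bar w\|>R'$, answer $g=-\bar w$, which removes no point of norm at most $R'$. Otherwise round $\bar w$ to $w\in W$ and test it. If it passes, return it. If it fails with $g=0$, its inequality alone is infeasible and we return this test. Otherwise answer with its vector $g$.

Suppose that the method runs to the end and some $u\in[-R,R]^d$ satisfies all recorded inequalities. Each failed test has $\|g\|\le4B\|a\|_1$, so (6) implies $g^\top u\ge2r_0\|g\|$. It also has $g^\top\bar w\le g^\top w+r_0\|g\|\le r_0\|g\|$. Hence the ball of radius $r_0$ around $u$ survives every cut, a contradiction.

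The recorded system is therefore infeasible in the box. Using linear programming, discard inequalities for as long as it stays infeasible. By Helly's theorem, at most $d+1$ remain. ∎

**The algorithm.** Run the mechanism of Proposition 2.8. In each round, apply Lemma A.3 to the current $z$ and submit the weight vectors of the tests that it returns. The list is empty if $w$ passed because $D$ was small. If the mechanism stops in a round with a passing $w$, output $w$. If it stops in any other round, or aborts, output $e_d$. For fixed $\hat y$, this is $(\kappa,e^{-\Lambda})$-stable.

**Correctness.** The combined transcript, including the production of $\hat y$, is $(\beta/12,ne^{-\Lambda})$-stable. At most $n(d+1)$ weight vectors are submitted. By Proposition 2.2, except with probability $2n^6e^{-\Lambda}$, all of them satisfy
$$\langle y,X_aw^*\rangle\ge\big(\beta-\beta/4-192\tau\Lambda/\beta\big)\|X_aw^*\|_1\ge4\alpha\|X_aw^*\|_1. \tag{7}$$
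Assume (7) and the conclusion of Proposition 2.8. Together they hold with probability at least $1-\delta/4$.

For every $a$ in the last list, (2) and (7) give
$$g^\top w^*=\langle y,X_aw^*\rangle-\langle y-z,X_aw^*\rangle-2\alpha\langle s,X_aw^*\rangle\ge\alpha\|X_aw^*\|_1\ge\alpha\|a\|_1 .$$
Since $w^*\in[-R,R]^d$, the last list cannot come from an infeasible system. So the algorithm outputs a passing $w$. We claim that
$$\sum_{i\in D}(y_is_i-\alpha)\ge-6d/\tau. \tag{8}$$

This is clear if $|D|<3d/\tau$. Otherwise let $v=X_aw$. For $i\in D$ we have $v_i=t_is_i$ with $t_i\in(0,1]$. By Lemma A.2, $t_i=1$ for all but at most $2d/\tau$ points. Passing means $\langle z,v\rangle>2\alpha\|v\|_1$, so (2) gives $\langle y,v\rangle>\alpha\|v\|_1$. That is, $\sum_{i\in D}t_i(y_is_i-\alpha)>0$. Replacing every $t_i$ by $1$ changes this sum by at most $4d/\tau$, which proves (8).

The number of mistakes of $h_w$ minus that of $\hat y$ equals $-\sum_{i\in D}y_is_i$. By (8) this is at most $-\alpha|D|+6d/\tau$, which is the stated bound. ∎

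### Proof of Theorem 2.3

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a class of events with shatter function $S$, and put $\Gamma=(\log S(2n)+\log(4/\delta'))/n$. Write $Q$ for the distribution and $Q_n$ for the empirical measure. Each of the inequalities
$$Q(A)-Q_n(A)\le2\sqrt{Q(A)\Gamma},\qquad Q_n(A)-Q(A)\le2\sqrt{Q_n(A)\Gamma}$$
holds for all $A$ in the class with probability at least $1-\delta'$. For every $\xi\in(0,1]$ they imply
$$(1-\xi)Q_n(A)-\Gamma/\xi\le Q(A)\le(1+\xi)Q_n(A)+4\Gamma/\xi. \tag{9}$$
We take $\delta'=\delta/8$. The classes used below have shatter functions bounded by that of halfspaces, so $\Gamma=O(d\Lambda/n)$.

Run Proposition 2.7 with parameter $\kappa_1=\min\{\kappa/24,\ \epsilon/(28\eta)\}$, and then Proposition 2.9 with parameter $\kappa/24$. The composition is $(\kappa/12,ne^{-\Lambda})$-stable, and hence $(\kappa,\delta)$-stable. With probability at least $1-\delta/2$, the empirical error of the output is at most
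$$\eta+\frac\epsilon4+O\Big(\frac{d\Lambda^6}{\kappa_1n}+\frac{d\Lambda^4}{\beta^2\kappa n}\Big)\le\eta+\frac\epsilon2,$$
provided $C$ is large enough. Apply (9) to the error events of halfspaces, with $\xi=\epsilon/(4(\eta+\epsilon))$. We obtain
$$\operatorname{err}(h_w)\le\eta+\frac{3\epsilon}4+O\Big(\frac{d\Lambda(\eta+\epsilon)}{\epsilon n}\Big)\le\eta+\epsilon.\qquad∎$$

### Proof of Theorem 2.4

The vector $\hat y_i=h(x_i)$, evaluated on the original points, does not depend on the labels. Apply Proposition 2.9 to it with $\kappa=\beta/24$.

Let $A_w$ be the event that $h_w$ is wrong and $h$ is right, and let $A_w'$ be the event that $h_w$ is right and $h$ is wrong. With $\alpha=\beta/8$, the proposition says that
$$(1+\alpha)Q_n(A_w)-(1-\alpha)Q_n(A_w')\le O\big(d\Lambda^4/(\beta^3n)\big).$$
Apply the upper bound in (9) to the events $A_w$ and the lower bound to the events $A_w'$, both with $\xi=\alpha$. Then
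$$\operatorname{err}(h_w)-\operatorname{err}(h)=Q(A_w)-Q(A_w')\le O\Big(\frac{d\Lambda^4}{\beta^3n}\Big)+\frac{5\Gamma}\alpha\le\epsilon.\qquad∎$$

### Proof of Proposition 2.5

We work in affine coordinates in $\mathbb R^k$, with $k=d-1$, and put $p=8\epsilon\le1/2$. Let $h(e_j)=-1$ for all $j$, and let $h=1$ elsewhere.

For each $j$, choose one of $e_j$ and $2e_j$ uniformly and independently, and give it mass $p/k$. Give the origin mass $1-p$, and label every point by $h$. If $J$ is the set of indices for which $e_j$ was chosen, these labels agree with the halfspace $\operatorname{sign}(1-2\sum_{j\in J}x_j)$.

A halfspace that is negative at the origin has error at least $p$. By convexity, one that is positive at the origin disagrees with $h$ on at least one of $e_j$ and $2e_j$, for every $j$.

Each index $j$ is absent from the sample with probability at least $1-np/k\ge1/2$. Given the sample, the choices at absent indices are still uniform. Hence the output satisfies $\mathbb E\min(\operatorname{err},p)\ge p/4$, which implies $\Pr[\operatorname{err}>p/8]\ge1/8$. Some fixed choice of the points attains this probability. ∎

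## Appendix B Finite Precision

**Weights.** By (3), a call to $\mathrm{Flatten}$ decreases the smallest positive weight by a factor of at most $2^{\operatorname{poly}(n,b)}$. A phase of the first stage makes at most $n$ calls, starting from unit weights. All its weights are therefore powers of $1-\omega$ with polynomially bounded exponents.

In the second stage, each call starts from weights determined by a point of $W$, whose length is polynomial and does not depend on $z$. The vector $z$ is built from at most $n$ rows of the resulting projection matrices. Thus all calls take polynomially many steps, and all numbers have polynomial length.

**Linear programs.** In step 3 of the first stage we maximize over $\|v\|_1\le1$, which is a linear program. If the optimum is positive, every maximizer has $\|v\|_1=1$. If it is zero, any vector of the column space with $\|v\|_1=1$ will do.

**Random choices.** We round each noisy increment of the first stage, coordinatewise, to a multiple of $1/(2Bdn\Lambda)$. The stability proof is unchanged if the unrounded increments are kept in the transcript. Since the weights are at most $1$, rounding adds at most $1/n\le\tau$ to the bound (5), which its $O(\cdot)$ term absorbs.

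The Gaussians have rational means and nonsingular rational covariances of polynomial length. Their rounded values, the indices in step 4 and the selections of the exponential mechanism can each be sampled in polynomial time to total variation error $e^{-\Lambda}/(3n)$. On every input, the implemented algorithm is then within total variation distance $e^{-\Lambda}$ of the analyzed one. This adds at most $e^{-\Lambda}$ to the failure probability and at most $4e^{-\Lambda}$ to the second stability parameter. Both fit within the bounds of Theorems 2.3 and 2.4.
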